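# Schrödinger–Föllmer Actor–Critic with Bounded Drift: The Attainable Policies and a Sharp $\sqrt d$ Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schrödinger–Föllmer Actor–Critic (SFAC) improves a diffusion policy by weighted regression on Brownian bridges, using drifts bounded by $B$ in each coordinate. Its existing guarantee applies to any covered comparison policy, under a regularity assumption that keeps this bound inactive. We determine what SFAC attains without that assumption. With small updates, its average return converges to the best return among policies whose density relative to the Gaussian is $B$-log-Lipschitz in each coordinate. In one-state problems, after optimizing the temperature, the worst-case gap over $K$ iterations is of order $K^{-1/2}$ against such a policy and does not vanish against any other. These policies can be far from the ones the actor represents. To compete with every policy of drift bound $B_0$ in action dimension $d$, at fixed accuracy, an output bound of order $B_0\sqrt d$ is necessary and sufficient. In high dimension, SFAC with an exact critic, unlimited data and no discretization can lose almost the whole reward range to a representable policy, at any temperature. Regressing on the sampler's own trajectories removes this loss.

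## 1 Introduction

A diffusion policy generates an action as the endpoint of a stochastic differential equation with a state-dependent drift. Jiao, Kang, Yang and Ying (2026) improve such a policy in two stages. A critic $\widehat Q_k$ and a temperature $\lambda>0$ first define the target
$$
\bar\pi_{k+1}(\mathrm da\mid s)\propto e^{\widehat Q_k(s,a)/\lambda}\,\pi_k(\mathrm da\mid s).\tag{1.1}
$$
A new drift is then fitted by weighted regression on Brownian bridges that end at actions of $\pi_k$. Their Theorem 4.3 bounds the average gap between this method, SFAC, and any covered comparison policy. The bound is $O(1/K)$ plus terms that vanish as the sample size and the number of Euler steps grow.

In that theorem the networks grow, but their coordinatewise output bound $B$ is fixed. Their Assumption 4.4, a uniform smoothness and positivity condition on all iterates, keeps every target drift within this bound. The assumption restricts the run of the algorithm, and repeated tilting works against it. With a ReLU critic it even forces the tilt to be trivial (Remark 3.1). We therefore ask which policies SFAC can compete with when the assumption is removed.

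The natural candidate is the class $\mathcal R_B$ of laws generated by *some* drift bounded by $B$. We show that the answer is the smaller class $\mathcal L_B$ of laws whose *Föllmer* drift is bounded by $B$. The difference arises because bridge regression keeps the sampled action and discards the trajectory that produced it. For example, $d-1$ coordinates can cooperate to track the first coordinate, each using a bounded drift. The Föllmer drift of the resulting law assigns part of this work to the first coordinate, which cannot supply it.

### 1.1 Contributions

- **The limiting performance.** In any discounted Markov decision process, the small-update limit of SFAC has exactly the optimal return over $\mathcal L_B$. The two bounds behind this statement allow regression and discretization errors, and need no coverage or smoothness.

- **A dichotomy over all temperatures.** The best worst-case gap to a fixed policy other than the initial one is $\Theta(K^{-1/2})$ inside $\mathcal L_B$ and $\Theta(1)$ outside. Thus neither the comparison class nor the $1/K$ rate of the existing guarantee extends to general bounded rewards.

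- **A sharp threshold for the output bound.** The largest total variation distance from a law in $\mathcal R_{B_0}$ to $\mathcal L_B$ tends to one as $B/(B_0\sqrt d)\to0$, and to zero as this ratio tends to infinity. The lower bound uses an Euler policy with two ReLU units.

### 1.2 Related Work

**Theory of diffusion policies.** The closest work is Jiao et al. (2026), whose regression identity and martingale treatment of discretization we use. Vu et al. (2026) prove matching bounds on the value that diffusion policies can represent under a Lipschitz budget on the drift. Our lower bounds concern policies that are representable but are not reached. Table 1 compares the results.

| Result | Comparison policy | Condition on iterates | Conclusion |
|---|---|---|---|
| Jiao et al. (2026) | Covered | Uniformly regular | $O(1/K)$ plus errors |
| Vu et al. (2026) | Optimal | Not applicable | Sharp representation error |
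| This paper | In $\mathcal L_B$ | None | Worst-case gap $\Theta(K^{-1/2})$ |
| This paper | Outside $\mathcal L_B$ | None | Worst-case gap $\Theta(1)$ |

*Table 1: Guarantees for diffusion policies with constrained drift.*

**Recursive training.** Ferbach et al. (2024) show that idealized retraining on curated samples optimizes the reward. Khelifa et al. (2026) identify the limit of recursive diffusion training with early stopping. Alternating between bridge resampling and drift regression also underlies bridge matching (Shi et al., 2023). Weighted fitting on a controller's own trajectories is the path-integral cross-entropy method of Kappen and Ruiz (2016).

**Entropy and Lipschitz approximation.** We use the entropy formula of Föllmer (1985); see also Lehec (2013) and, for two different laws, Verdú (2010). It is well known that log-Lipschitz perturbations of a Gaussian have bounded Föllmer drift; see Tzen and Raginsky (2019) and Fathi et al. (2024) for related uses. Our clipping inequality plays the role of the Pythagorean inequality of Csiszár (1975) in the standard mirror-descent analysis (Agarwal et al., 2021). Repairing a function one coordinate at a time is an idea from property testing (Jha and Raskhodnikova, 2013; Ferreira Pinto, 2023). We combine it with the contraction argument of Crandall and Tartar (1980).

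### 1.3 Outline

Section 2 fixes notation, and Section 3 describes the algorithm. Section 4 states the results. Section 5 gives the main lemmas, and Section 6 concludes. The appendix contains the full proofs.

## 2 Preliminaries

### 2.1 Notation

Let $\gamma_d=\mathcal N(0,I_d)$, and let $\varphi_t$ be the density of $\mathcal N(0,tI_d)$. Write $f_\mu=\mathrm d\mu/\mathrm d\gamma_d$ and $\mu(g)=\int g\,\mathrm d\mu$. Total variation takes values in $[0,1]$, so Pinsker's inequality reads $2\,\mathrm{TV}^2\le\mathrm{KL}$. The norm $\|\cdot\|$ is Euclidean.

Let $\Pi$ denote coordinatewise clipping to $[-B,B]^d$. As a projection onto a convex set, it satisfies
$$
\|w-\Pi b\|^2+\|b-\Pi b\|^2\le\|w-b\|^2,\qquad w\in[-B,B]^d.\tag{2.1}
$$

### 2.2 Markov Decision Process

Consider a Markov decision process (MDP) with actions in $\mathbb R^d$, rewards in $[0,R_{\max}]$ and discount $\gamma\in[0,1)$. Let $J(\pi)$, $Q^\pi$ and $d^\pi$ be the return, action-value function and normalized state occupancy of $\pi$. The performance-difference identity (Kakade and Langford, 2002) is
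$$
(1-\gamma)\{J(\pi')-J(\pi)\}=\mathbb E_{s\sim d^{\pi'}}\int Q^\pi(s,a)\,(\pi'-\pi)(\mathrm da\mid s).\tag{2.2}
$$

A *one-state problem* has a single state and $\gamma=0$, so $Q^\pi=r$ and $J(\pi)=\pi(r)$. Its reward $r$ belongs to the class $\mathcal F$ of smooth functions $\mathbb R^d\to[0,1]$ with bounded derivatives of every order.

### 2.3 Schrödinger–Föllmer Process and Two Policy Classes

Let $\mathbb W$ be Wiener measure on $[0,1]$, with coordinate process $Y$. Every law equivalent to $\mathbb W$ has a progressively measurable drift $u$, and every bounded $u$ defines such a law. We denote it by $\mathbb Q^u$. If $u$ is bounded, then
$$
\mathrm{KL}(\mathbb Q^u\|\mathbb Q^v)=\frac12\,\mathbb E_{\mathbb Q^u}\int_0^1\|u_t-v_t\|^2\,\mathrm dt.\tag{2.3}
$$
This is Girsanov's formula when the right side is finite. The infinite case follows by stopping and data processing.

For a probability measure $\mu$, let $\mathbb P^\mu$ be the law of a Brownian bridge from $0$ to an endpoint drawn from $\mu$. For $0<t<1$, write the density of $Y_t$ as $F_t^\mu\varphi_t$. The Föllmer drift is
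$$
b^\mu(y,t)=\nabla\log F^\mu_t(y)
=\frac{\int (a-y)\,\varphi_{t(1-t)}(y-ta)\,\mu(\mathrm da)}{(1-t)\int\varphi_{t(1-t)}(y-ta)\,\mu(\mathrm da)}.\tag{2.4}
$$
This expression is jointly continuous in $(\mu,y,t)$, with the weak topology on $\mu$. We set $b^\mu(0,0)$ equal to the mean of $\mu$ when it exists.

If $\mu$ is equivalent to $\gamma_d$, then $F^\mu_t=f_\mu*\varphi_{1-t}$, and $\mathbb P^\mu=f_\mu(Y_1)\mathbb W$ has drift $b^\mu(Y_t,t)$. If also $\mathrm{KL}(\mu\|\gamma_d)<\infty$, this drift is a $\mathbb P^\mu$-martingale on $[0,1)$ with $\mathbb E\int_0^1\|b^\mu\|^2\,\mathrm dt=2\,\mathrm{KL}(\mu\|\gamma_d)$ (Föllmer, 1985; Lehec, 2013).

**Definition 2.1.** The class $\mathcal R_B$ consists of the laws of $Y_1$ under $\mathbb Q^u$, for drifts $u$ with values in $[-B,B]^d$. The class $\mathcal L_B$ consists of the probability measures $\nu\ll\gamma_d$ with
$$
f_\nu(a')\le e^{B\|a-a'\|_1}f_\nu(a)\qquad\text{for all }a,a'.\tag{2.5}
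$$
We put
$$
\delta_B(\mu)=\inf_{\nu\in\mathcal L_B}\mathrm{TV}(\mu,\nu),\qquad
\Delta_B(\mu)=\inf_{\nu\in\mathcal L_B}\mathrm{KL}(\nu\|\mu).
$$

Lemma A.1 shows that $\nu\in\mathcal L_B$ exactly when $b^\nu$ takes values in $[-B,B]^d$. In particular, $\gamma_d\in\mathcal L_B\subset\mathcal R_B$.

## 3 Method

We start from a policy with $\pi_0(\cdot\mid s)\in\mathcal R_B$ for all $s$. At iteration $k$, the critic may be any measurable function with
$$
\sup_a\widehat Q_k(s,a)-\inf_a\widehat Q_k(s,a)\le M.
$$
It defines the target (1.1), whose Föllmer drift we denote by $\bar b_{k+1}$.

**Weighted bridge regression.** At state $s$, SFAC draws $A\sim\pi_k(\cdot\mid s)$, a uniform time $t\in\{0,1/T,\dots,1-1/T\}$ and $Y\sim\mathcal N(tA,t(1-t)I_d)$. The loss of a drift $b$, with its label-only term removed, is
$$
\ell_b=\frac{e^{\widehat Q_k(s,A)/\lambda}}{d}\left\{\|b(s,Y,t)\|^2-2\,b(s,Y,t)\cdot\frac{A-Y}{1-t}\right\}.
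$$
Let $Z_k(s)$ be the normalizer in (1.1). By (2.4), the expected loss at $s$ equals $d^{-1}Z_k(s)\|b-\bar b_{k+1}\|_{k,s}^2$ plus a constant, where
$$
\|g\|_{k,s}^2=\frac1T\sum_{j=0}^{T-1}\mathbb E_{\mathbb P^{\bar\pi_{k+1}(\cdot\mid s)}}\|g(s,Y_{j/T},j/T)\|^2 .
$$
By (2.1), the best drift bounded by $B$ is therefore $\Pi\bar b_{k+1}$.

**Euler–Maruyama sampling.** The fitted drift $\widehat b_{k+1}$ takes values in $[-B,B]^d$, and $\pi_{k+1}$ is the terminal law of its $T$-step Euler scheme started at $0$. Hence $\pi_{k+1}(\cdot\mid s)\in\mathcal R_B$. We measure the implementation error by
$$
\eta_k(s)=\|\widehat b_{k+1}-\Pi\bar b_{k+1}\|_{k,s}+T^{-1/4}.
$$

**Exact SFAC.** This is the population version. It uses $\widehat Q_k=Q^{\pi_k}$ and runs the drift $\Pi\bar b_{k+1}$ in continuous time. For it we set $\eta_k=0$.

**Remark 3.1.** Assumption 4.4 of Jiao et al. requires $f_{\pi_k}$ and $f_{\bar\pi_{k+1}}$ to be positive and at least twice continuously differentiable. Their log ratio is $\widehat Q_k(s,\cdot)/\lambda$ plus a constant. A continuously differentiable ReLU network is affine, and a bounded affine function is constant. Their assumption thus gives $\bar\pi_{k+1}=\pi_k$. With a smooth critic in place of a ReLU network, their assumption and choice of $B$ still require every target to lie in $\mathcal L_B$.

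## 4 Theoretical Analysis

Section 4.1 identifies the limiting performance. Section 4.2 optimizes over the temperature, and Section 4.3 treats representable comparison policies. Throughout, $C_0$ depends only on $B$, $d$ and an upper bound for $M/\lambda$. Theorems 4.1 and 4.2 hold for every realization of the critics and actors.

### 4.1 Limiting Performance

**Theorem 4.1 (Guarantee against $\mathcal L_B$).** *Suppose $\pi^\star(\cdot\mid s)\in\mathcal L_B$ for all $s$. Define*
$$
D_0=\mathbb E_{d^{\pi^\star}}\mathrm{KL}(\pi^\star\|\pi_0)\le2B^2d,\qquad
\mathcal E_k=\mathbb E_{d^{\pi^\star}}\big|(\pi^\star-\pi_k)(\widehat Q_k-Q^{\pi_k})\big|.
$$
*Then*
$$
\frac{1-\gamma}{K}\sum_{k=0}^{K-1}\{J(\pi^\star)-J(\pi_k)\}
\le\frac{\lambda D_0}{K}+\frac{M^2}{8\lambda}
+\frac1K\sum_{k=0}^{K-1}\big(\mathcal E_k+\lambda C_0\,\mathbb E_{d^{\pi^\star}}\eta_k\big).
$$

**Theorem 4.2 (Confinement to $\mathcal L_B$).** *For every $\varepsilon>0$ there is $c=c(B,d,\varepsilon)\in(0,1)$ with the following property. If $\lambda\ge M/c$, then at every state and every iteration,*
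$$
2\delta_B(\pi_k)^2\le\Delta_B(\pi_k)\le\varepsilon+(1-c)^k\Delta_B(\pi_0)+C_0\sum_{j<k}(1-c)^{k-1-j}\eta_j .
$$

**Corollary 4.1 (Exact limit).** *Run exact SFAC for $K$ iterations at temperature $\lambda_K$, where $\lambda_K\to\infty$ and $\lambda_K/K\to0$. In every MDP,*
$$
\frac1K\sum_{k=0}^{K-1}J(\pi_k)\longrightarrow J_B^\star:=\sup\{J(\pi):\pi(\cdot\mid s)\in\mathcal L_B\text{ for all }s\}.
$$
*In one-state problems, the supremum over $r\in\mathcal F$ of the limiting gap to a policy $\rho$ equals $\delta_B(\rho)$.*

The obstruction also applies to empirical risk minimization with $n$ observations per iteration.

**Assumption 4.1.** The problem has one state, $|\widehat Q_k|\le M/2$, and $\widehat b_{k+1}$ minimizes the empirical loss $P_n\ell_b$ over a class $\mathcal G_n$ of drifts bounded by $B$. As $n\to\infty$ with $\lambda$ fixed:

1. $T\to\infty$.
2. Every continuous map from a compact subset of $\mathbb R^d\times(0,1)$ to $[-B,B]^d$ has uniform distance $o(1)$ from $\mathcal G_n$.
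3. $\sup_k\mathbb E\sup_{b\in\mathcal G_n}|(P_n-P)\ell_b|\to0$, where $P$ is expectation under the regression design.

**Corollary 4.2 (Fitted actors).** *Let $\pi_0=\gamma_d$. For every policy $\rho$ and every $\varepsilon>0$, there are $r\in\mathcal F$ and $\lambda_0$ such that, for every fixed $\lambda\ge\lambda_0$, Assumption 4.1 implies*
$$
\liminf_{n\to\infty}\ \inf_{k\ge0}\ \mathbb E\{J(\rho)-J(\pi_k)\}\ge\delta_B(\rho)-\varepsilon .
$$
*Every iterate of exact SFAC satisfies the same lower bound.*

**Remark 4.1.** The growing ReLU classes of Jiao et al. satisfy condition 2 by universal approximation. Their Appendix D proves condition 3 without their Assumption 4.4.

Theorem 4.2 allows arbitrary critics, so a more accurate critic does not help. Nor does a smoothness bound: scaling $r$ places it in any prescribed Hölder ball and leaves a positive gap.

### 4.2 Iteration Rate at Every Temperature

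For exact SFAC in one-state problems with $\pi_0=\gamma_d$, define
$$
G_K(\rho,\lambda)=\sup_{r\in\mathcal F}\frac1K\sum_{k=0}^{K-1}\{\rho(r)-\pi_k(r)\},\qquad
G_K(\rho)=\inf_{\lambda>0}G_K(\rho,\lambda).
$$

**Theorem 4.3 (Dichotomy).** *Let $\rho\ll\gamma_d$ and $\tau=\mathrm{TV}(\rho,\gamma_d)>0$. If $\rho\in\mathcal L_B$, then for every $K\ge1$,*
$$
\frac{\tau^2}{9\sqrt K}\le G_K(\rho)\le\frac B2\sqrt{\frac dK}.
$$
*If $\rho\notin\mathcal L_B$, then $\inf_KG_K(\rho)>0$.*

**Remark 4.2.** The proof shows that a vanishing worst-case gap requires $\lambda\to\infty$ and $\lambda/K\to0$. The regime of Corollary 4.1 is therefore the only one in which a guarantee over all bounded rewards is possible. The first requirement uses rapidly oscillating rewards, so we do not claim that $K^{-1/2}$ is optimal on a fixed Hölder ball.

### 4.3 Representable Comparison Policies

For $d\ge2$, put
$$
z(a)=a_1-\frac1{\sqrt{d-1}}\sum_{i=2}^da_i,\qquad \beta=B_0\sqrt{d-1}.
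$$
For an integer $T\ge B_0^2d$, let $\rho_T\in\mathcal R_{B_0}$ be the $T$-step Euler policy with drift
$$
u_1(y)=0,\qquad u_i(y)=B_0\,\mathrm{clip}_{[-1,1]}\big(Tz(y)/\beta\big)\quad(i\ge2).\tag{4.1}
$$
This drift is a ReLU network with two hidden units.

**Theorem 4.4 (Threshold for the output bound).** *Let $d\ge2$, $B,B_0\ge1$ and $q=B/(B_0\sqrt d)$. Then*
$$
\sup_{\rho\in\mathcal R_{B_0}}\delta_B(\rho)\le\frac{50}{q},
\qquad\text{and}\qquad
\delta_B(\rho_T)\ge1-8q\log\frac eq\quad\text{if }q<1.
$$

By Corollary 4.1, the limiting worst-case gap to $\mathcal R_{B_0}$ passes from nearly one to nearly zero when $B$ is of order $B_0\sqrt d$.

**Corollary 4.3 (Failure at every temperature).** *For every $B\ge1$ and $\varepsilon\in(0,1)$, there are a dimension $d$ and an Euler policy $\rho\in\mathcal R_1$ with ReLU drift such that $G_K(\rho)\ge1-\varepsilon$ for all $K$.*

The next result shows that the failure comes from redrawing the bridges. Its update is the population form of weighted regression on the sampler's own increments.

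**Proposition 4.1 (Keeping the trajectories).** *In a one-state problem, let $\mathbb Q_0=\mathbb W$. Let $\bar u_{k+1}$ be the drift of the law proportional to $e^{r(Y_1)/\lambda}\mathbb Q_k$, and put $\mathbb Q_{k+1}=\mathbb Q^{\Pi\bar u_{k+1}}$. If $\lambda=\sqrt K/(2B\sqrt d)$, the terminal laws $\pi_k$ satisfy*
$$
\frac1K\sum_{k=0}^{K-1}\{\rho(r)-\pi_k(r)\}\le\frac B2\sqrt{\frac dK}\qquad\text{for every }\rho\in\mathcal R_B .
$$

**Remark 4.3.** The hard reward in Theorem 4.4 is explicit. Take a smooth function of $z(a)$ that equals one for $|z|\le w$ and zero for $|z|\ge2w$, with $w=\varepsilon/(2B+2)$. Its derivative bounds do not depend on $d$. By (C.1) and (C.2), every law in $\mathcal L_B$ earns at most $\varepsilon$, while the return of $\rho_T$ tends to one as $d\to\infty$. If $B\ge B_0$ and exact SFAC is *initialized* at $\rho_T$, Theorem 4.2 shows that sufficiently small updates drive its return below $2\varepsilon$ and keep it there.

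## 5 Proof Sketches

### 5.1 Proof Sketch of Theorems 4.1 and 4.2

For $\nu\in\mathcal L_B$, define
$$
\mathcal U(\nu,\mu)=\frac12\mathbb E_{\mathbb P^\nu}\int_0^1\|b^\nu-\Pi b^\mu\|^2\,\mathrm dt,\qquad
\mathcal V(\nu,\mu)=\frac12\mathbb E_{\mathbb P^\nu}\int_0^1\|b^\mu-\Pi b^\mu\|^2\,\mathrm dt,
$$
with the drifts evaluated at $(Y_t,t)$. The second quantity measures how much drift is clipped.

**Lemma 5.1 (One update).** *At every state and for every $\nu\in\mathcal L_B$,*
$$
\mathrm{KL}(\nu\|\pi_{k+1})-C_0\eta_k\le\mathcal U(\nu,\bar\pi_{k+1})\le\mathrm{KL}(\nu\|\bar\pi_{k+1})-\mathcal V(\nu,\bar\pi_{k+1}).
$$

Clipping thus never increases the divergence from a member of $\mathcal L_B$. This gives Theorem 4.1. For the converse, let $\mathcal K$ be the weakly compact set of laws with second moment at most $e(B+1)^2d$.

**Lemma 5.2 (Little clipping implies proximity).** *For every $\varepsilon>0$ there is $c_0=c_0(B,d,\varepsilon)>0$ such that every $\mu\in\mathcal K$ satisfies*
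$$
\inf_{\nu\in\mathcal L_B}\mathcal V(\nu,\mu)\ge c_0\qquad\text{or}\qquad\inf_{\nu\in\mathcal L_B}\mathcal U(\nu,\mu)\le\varepsilon .
$$

In the first case, clipping reduces $\Delta_B$ by more than a small tilt can increase it. In the second, the new policy is already close to $\mathcal L_B$.

### 5.2 Proof Sketch of Theorem 4.3

**Lemma 5.3 (Two temperature bounds).** *Let*
$$
\psi(\lambda)=\sup_{0<\theta<1}\{\lambda\log(1-\theta+\theta e^{1/\lambda})-\theta\}.
$$
*For $\rho$ and $\tau$ as in Theorem 4.3,*
$$
G_K(\rho,\lambda)\ge\max\left\{\tau\psi(\lambda),\ \frac\tau2\min\Big(1,\frac{\tau^2\lambda}{2K}\Big)\right\}.
$$
*Moreover, $\psi(\lambda)\ge\frac19\min(1,1/\lambda)$, and $\psi(\lambda)\to1$ as $\lambda\to0$.*

A bounded drift cannot follow rapid oscillations, so SFAC responds only to local averages of $e^{r/\lambda}$. These can be constant while the local averages of $r$ are not. This gives the first term. The second holds because small updates move slowly.

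### 5.3 Proof Sketch of Theorem 4.4

Under $\rho_T$, the variable $z$ has scale $1/(B_0\sqrt d)$. Under any law in $\mathcal L_B$, its density is at most $(B+1)/2$. This gives the lower bound. The upper bound uses two lemmas.

**Lemma 5.4 (Coordinatewise repair).** *Let $p$ be a bounded, positive $C^1$ probability density on $\mathbb R^d$ with finite second moment and Fisher information. Put $S=\nabla\log p$. For every $L>0$ there is a probability density $g$ such that $g(\cdot+x)\le e^{L\|x\|_1}g$ almost everywhere for each $x$, and*
$$
\mathrm{TV}(p,g)\le\frac1L\sum_{i=1}^d\int(|S_i|-L)_+\,p .
$$

**Lemma 5.5 (Large scores).** *Let $p$ be a bounded, positive $C^2$ function on $\mathbb R$, and suppose $S=(\log p)'$ satisfies $S'\ge-1$. If $S^1,S^2,\dots$ are $C^1$ functions with $(S^j)'\ge-2^{-j}$, then*
$$
\int(|S|-5)_+\,p\le16\sum_{j\ge1}4^{-j}\int(S-S^j)^2p .
$$

We take $S^j$ to be the score obtained by switching off the drift at geometrically earlier times. Summed over coordinates, the right side becomes a sum of relative Fisher informations, which the drift energy controls. This avoids the logarithmic loss of a union bound over coordinates.

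## 6 Conclusion

With a fixed output bound, SFAC competes with exactly the log-Lipschitz policies. Competing with all policies of a given drift bound requires either enlarging the bound by a factor of order $\sqrt d$ or changing the update, for example by keeping the sampled trajectories.

Several quantitative questions remain open. The constant $c$ in Theorem 4.2 comes from compactness, and our $C_0$ is exponential in $B^2d$. Theorem 4.4 locates the threshold, but we do not claim that its decay $1/q$ is optimal. We have also kept the temperature constant within each run, as the original algorithm does.

## Appendix

Appendix A proves the results of Section 4.1, Appendix B those of Section 4.2, and Appendix C those of Section 4.3.

## A Proofs for the Limiting Performance

### A.1 Basic properties

**Lemma A.1.**

1. *The class $\mathcal L_B$ is convex and compact in total variation. A probability measure $\mu$ belongs to it if and only if $b^\mu$ maps $\mathbb R^d\times(0,1)$ into $[-B,B]^d$.*
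2. *If $\pi,\pi'\in\mathcal R_B$, then $\mathrm{KL}(\pi\|\pi')\le2B^2d$, and both divergences between $\pi$ and $\gamma_d$ are at most $B^2d/2$. Also, $\pi(\|a\|^2)\le(B+1)^2d$ and $\gamma_d(f_\pi^m)\le e^{m(m-1)B^2d/2}$ for $m\notin(0,1)$.*
3. *For every probability measure $\rho$,*
$$
\delta_B(\rho)=\sup_{r\in\mathcal F}\Big\{\rho(r)-\max_{\nu\in\mathcal L_B}\nu(r)\Big\}.
$$

*Proof.* Condition (2.5) is preserved by mixtures. Together with normalization, it bounds $f_\nu(0)$ above and away from zero. Arzelà–Ascoli and dominated convergence then give compactness.

Convolution also preserves (2.5), so $\|b^\nu\|_\infty\le B$ for $\nu\in\mathcal L_B$. Conversely, suppose $\|b^\mu\|_\infty\le B$. Every $F_t^\mu$ then satisfies (2.5), and $\int F_t^\mu\varphi_t=1$. By the same compactness argument, along a sequence $t\uparrow1$ the densities $F^\mu_t\varphi_t$ converge in $L^1$ to a member of $\mathcal L_B$. They also converge weakly to $\mu$. This proves part 1.

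The divergence bounds follow from (2.3) and data processing. The second-moment bound holds because $Y_1$ is a standard Gaussian plus a vector of norm at most $B\sqrt d$. For $m\notin(0,1)$, the power $(\mathrm d\mathbb Q^u/\mathrm d\mathbb W)^m$ is at most $e^{m(m-1)B^2d/2}\,\mathrm d\mathbb Q^{mu}/\mathrm d\mathbb W$. Conditional Jensen's inequality given $Y_1$ completes part 2.

Finally, $\mathrm{TV}(\rho,\nu)=\sup_{r\in\mathcal F}(\rho-\nu)(r)$. The pairing is continuous and affine in each variable, both sets are convex, and $\mathcal L_B$ is compact. The minimax theorem of Sion (1958) therefore exchanges the minimum and the supremum. ∎

### A.2 Proof of Lemma 5.1

Write $\mu=\bar\pi_{k+1}$, which is equivalent to $\gamma_d$. The laws $\mathbb P^\nu$ and $\mathbb P^\mu$ have the same bridges, so (2.3) gives
$$
\mathrm{KL}(\nu\|\mu)=\mathrm{KL}(\mathbb P^\nu\|\mathbb P^\mu)=\frac12\mathbb E_{\mathbb P^\nu}\int_0^1\|b^\nu-b^\mu\|^2\,\mathrm dt .
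$$
Applying (2.1) with $w=b^\nu$ proves the second inequality.

For the first, let $u$ be the drift that generates $\pi_{k+1}$. Data processing and (2.3) give
$$
\mathrm{KL}(\nu\|\pi_{k+1})\le\frac12\mathbb E_{\mathbb P^\nu}\int_0^1\|b^\nu-u\|^2\,\mathrm dt
\le\mathcal U(\nu,\mu)+2B\sqrt d\;\mathbb E_{\mathbb P^\nu}\int_0^1\|u-\Pi b^\mu\|\,\mathrm dt .
$$
For exact SFAC the last term is zero. Otherwise $u_t=\widehat b_{k+1}(Y_{\underline t},\underline t)$, where $\underline t=\lfloor Tt\rfloor/T$.

The ratio $f_\mu/f_{\pi_k}$ lies in $[e^{-M/\lambda},e^{M/\lambda}]$. By Lemma A.1,
$$
\mathbb E_{\mathbb P^\mu}\Big(\frac{\mathrm d\mathbb P^\nu}{\mathrm d\mathbb P^\mu}\Big)^2
=\gamma_d(f_\nu^2/f_\mu)
\le e^{M/\lambda}\gamma_d(f_\nu^4)^{1/2}\gamma_d(f_{\pi_k}^{-2})^{1/2}
\le e^{M/\lambda+9B^2d/2}.
$$
By Cauchy–Schwarz, it remains to bound the norm of $u-\Pi b^\mu$ in $L^2(\mathbb P^\mu\otimes\mathrm dt)$ by a constant times $\eta_k$.

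Put $X_t=b^\mu(Y_t,t)$. The norm of $u_t-\Pi X_{\underline t}$ is exactly the first term of $\eta_k$. Since $X$ is a martingale, $m(t)=\mathbb E_{\mathbb P^\mu}\|X_t\|^2$ is nondecreasing. Moreover,
$$
\int_0^1m(t)\,\mathrm dt=2\,\mathrm{KL}(\mu\|\gamma_d)\le2\log\gamma_d(f_\mu^2)\le H:=4M/\lambda+2B^2d.\tag{A.1}
$$
Hence $m(t)\le H/(1-t)$. Let $t^*=1-\lceil\sqrt T\rceil/T$. Before $t^*$, use $\mathbb E\|X_t-X_{\underline t}\|^2=m(t)-m(\underline t)$ and telescope. After $t^*$, use the boundedness of $\Pi$. This gives
$$
\mathbb E_{\mathbb P^\mu}\int_0^1\|\Pi X_t-\Pi X_{\underline t}\|^2\,\mathrm dt
\le\frac{m(t^*)}T+4B^2d(1-t^*)\le\frac{H+8B^2d}{\sqrt T}.
$$
The triangle inequality completes the proof. ∎

### A.3 Proof of Lemma 5.2

Suppose the claim fails. Then there are $\mu_n\in\mathcal K$ and $\nu_n\in\mathcal L_B$ with $\mathcal V(\nu_n,\mu_n)\to0$ and $\inf_\nu\mathcal U(\nu,\mu_n)>\varepsilon$. Passing to a subsequence, let $\mu_n\to\mu$ weakly. By (2.4), $b^{\mu_n}\to b^\mu$ pointwise.

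Let $\nu_*\propto e^{-B\|a\|_1}\gamma_d$. By (2.5) and the lower bound on $f_\nu(0)$, there is $\kappa>0$ such that $\nu\ge\kappa\nu_*$ for all $\nu\in\mathcal L_B$. Hence $\mathcal V(\nu_*,\mu_n)\to0$, and Fatou's lemma gives $\mathcal V(\nu_*,\mu)=0$.

The time marginals of $\mathbb P^{\nu_*}$ have positive densities, and $b^\mu$ is continuous. Thus $b^\mu=\Pi b^\mu$ everywhere, so $\mu\in\mathcal L_B$ by Lemma A.1. Bounded convergence now gives $\mathcal U(\mu,\mu_n)\to0$, a contradiction. ∎

### A.4 Proof of Theorem 4.1

Fix a state. By (1.1), for $\nu\in\mathcal L_B$,
$$
\mathrm{KL}(\nu\|\bar\pi_{k+1})=\mathrm{KL}(\nu\|\pi_k)-\nu(\widehat Q_k)/\lambda+\log\pi_k(e^{\widehat Q_k/\lambda}).\tag{A.2}
$$
Hoeffding's lemma bounds the last term by $\pi_k(\widehat Q_k)/\lambda+M^2/(8\lambda^2)$. Taking $\nu=\pi^\star$ and using Lemma 5.1, we obtain
$$
(\pi^\star-\pi_k)(\widehat Q_k)\le\lambda\{\mathrm{KL}(\pi^\star\|\pi_k)-\mathrm{KL}(\pi^\star\|\pi_{k+1})\}+\frac{M^2}{8\lambda}+\lambda C_0\eta_k .
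$$
All divergences are finite by Lemma A.1. Average over $d^{\pi^\star}$ and replace $\widehat Q_k$ by $Q^{\pi_k}$ at cost $\mathcal E_k$. Applying (2.2) and summing over $k$ proves the theorem. ∎

### A.5 Proof of Theorem 4.2

Take $c_0$ from Lemma 5.2 and set $c=\min\{1/2,\ c_0/2,\ c_0/(B^2d)\}$. Since $M/\lambda\le1$, we have $\bar\pi_{k+1}\le e\,\pi_k$, and so $\bar\pi_{k+1}\in\mathcal K$. Write $\Delta_k=\Delta_B(\pi_k)$. Taking $\nu=\gamma_d$ shows that $\Delta_k\le B^2d/2$.

By (A.2), the tilt increases each divergence $\mathrm{KL}(\nu\|\cdot)$ by at most $M/\lambda\le c_0/2$. In the first case of Lemma 5.2, Lemma 5.1 therefore gives
$$
\Delta_{k+1}\le\Delta_k-c_0/2+C_0\eta_k\le(1-c)\Delta_k+C_0\eta_k .
$$
In the second case it gives $\Delta_{k+1}\le\varepsilon+C_0\eta_k$. Thus
$$
\Delta_{k+1}\le\max\{(1-c)\Delta_k,\varepsilon\}+C_0\eta_k .
$$
Induction proves the bound on $\Delta_k$. Pinsker's inequality gives the bound on $\delta_B(\pi_k)$. ∎

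### A.6 Proof of Corollary 4.1

Theorem 4.1 with $M=R_{\max}/(1-\gamma)$ shows that the lower limit is at least $J^\star_B$.

For the upper limit, fix $\varepsilon>0$ and a dense sequence in $\mathcal L_B$. At each state choose its first member within distance $\delta_B(\pi_k)+\varepsilon$ of $\pi_k$. This defines a measurable policy with values in $\mathcal L_B$. For large $K$, (2.2) and Theorem 4.2 give
$$
J(\pi_k)\le J_B^\star+\frac{R_{\max}}{(1-\gamma)^2}\Big(\varepsilon+\sqrt{\varepsilon+(1-c)^kB^2d}\Big).
$$
Average over $k$, let $K\to\infty$, and then let $\varepsilon\to0$. The one-state statement follows from Lemma A.1(3). ∎

### A.7 Proof of Corollary 4.2

Choose $r$ within $\varepsilon/2$ of the supremum in Lemma A.1(3). Then
$$
\rho(r)-\pi_k(r)\ge\delta_B(\rho)-\varepsilon/2-\delta_B(\pi_k).
$$
Apply Theorem 4.2 with accuracy $\varepsilon^2/2$, and put $\lambda_0=\max(M,1)/c$. Since $\Delta_B(\pi_0)=0$,
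$$
\mathbb E\,\delta_B(\pi_k)^2\le\frac{\varepsilon^2}4+\frac{C_0}{2c}\sup_j\mathbb E\eta_j .
$$
This settles exact SFAC. For fitted actors, it remains to show that $\sup_k\mathbb E\eta_k\to0$.

We omit iteration indices on drifts, and all drift norms below are $\|\cdot\|_{k,s}$. For any $b\in\mathcal G_n$, (2.1) and empirical optimality give
$$
\begin{aligned}
\|\widehat b-\Pi\bar b\|^2
&\le\|\widehat b-\bar b\|^2-\|\Pi\bar b-\bar b\|^2\\
&\le\|b-\Pi\bar b\|^2+2\|b-\Pi\bar b\|\,\|\bar b\|+\frac{2d}{Z_k}\sup_{b'\in\mathcal G_n}|(P_n-P)\ell_{b'}| .
\end{aligned}
$$
Here $Z_k\ge e^{-1/2}$, and $\|\bar b\|^2\le H$ by (A.1) and the monotonicity of $m$. Condition 3 handles the last term.

By (2.4), the family $\{\Pi b^\mu:\mu\in\mathcal K\}$ is compact in the uniform norm on $\{\|y\|\le1/\alpha\}\times[\alpha,1-\alpha]$. Condition 2 therefore holds uniformly over this family. The complement of that set has mass $O(\alpha+1/T)$ in the measure defining $\|\cdot\|_{k,s}$, uniformly over $\mathcal K$. Letting $n\to\infty$ and then $\alpha\to0$ shows that $\inf_{b\in\mathcal G_n}\|b-\Pi\bar b\|\to0$ uniformly. ∎

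## B Proofs for the Iteration Rate

### B.1 Proof of Lemma 5.3

**Oscillating rewards.** Fix $\theta\in(0,1)$. Put $w=\lambda\log(1-\theta+\theta e^{1/\lambda})\in[0,1]$ and $E=\{f_\rho>1\}$. Define
$$
\tilde r_m(a)=w\,\mathbf 1_E(a)+\mathbf 1_{E^c}(a)\,\mathbf 1\{ma_1\bmod1<\theta\}.
$$
Choose $r_m\in\mathcal F$ with $\gamma_d(|r_m-\tilde r_m|)\le1/m$. By periodic averaging, against every integrable function,
$$
r_m\rightharpoonup w\mathbf 1_E+\theta\mathbf 1_{E^c},\qquad e^{r_m/\lambda}\rightharpoonup e^{w/\lambda}.\tag{B.1}
$$

Let $\pi_k^m$ be the iterates for $r_m$. We claim that $\mathrm{TV}(\pi_k^m,\gamma_d)\to0$ for each fixed $k$. This holds for $k=0$. If it holds for $k$, the second limit in (B.1) shows that $\bar\pi^m_{k+1}\to\gamma_d$ weakly. By (2.4), its Föllmer drift tends to zero pointwise. Lemma 5.1 and bounded convergence give
$$
\mathrm{KL}(\gamma_d\|\pi^m_{k+1})\le\mathcal U(\gamma_d,\bar\pi^m_{k+1})\to0,
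$$
which proves the claim.

The first limit in (B.1) now gives $\rho(r_m)-\pi^m_k(r_m)\to(w-\theta)\tau$ for every $k<K$. Taking the supremum over $\theta$ proves $G_K(\rho,\lambda)\ge\tau\psi(\lambda)$.

**Small rewards.** Let $\alpha=\min\{1,\tau^2\lambda/(2K)\}$ and $r=\alpha g$ with $g\in\mathcal F$. Lemma 5.1 and (A.2) give $\mathrm{KL}(\gamma_d\|\pi_k)\le k\alpha/\lambda\le\tau^2/2$ for $k<K$. Hence $\mathrm{TV}(\pi_k,\gamma_d)\le\tau/2$, and
$$
\rho(r)-\pi_k(r)\ge\alpha\{(\rho-\gamma_d)(g)-\tau/2\}.
$$
The supremum of the right side over $g$ is $\alpha\tau/2$.

**Bounds on $\psi$.** Taking $\theta=1/2$ gives $\psi(\lambda)\ge\lambda\log\cosh(1/(2\lambda))$. This function is nonincreasing in $\lambda$. For $\lambda\ge1$ it is at least $\lambda\log(1+1/(8\lambda^2))\ge1/(9\lambda)$. Finally, $1\ge\psi(\lambda)\ge1+\lambda\log\theta-\theta$. Taking $\theta=\lambda\to0$ gives the stated limit. ∎

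### B.2 Proof of Theorem 4.3

For $\rho\in\mathcal L_B$, apply Theorem 4.1 with $M=1$, $D_0\le B^2d/2$ and $\lambda=\sqrt K/(2B\sqrt d)$. This gives the upper bound.

If $\lambda\le\sqrt K/\tau$, the first term of Lemma 5.3 is at least $\tau^2/(9\sqrt K)$. Otherwise its second term is at least $\tau^2/(4\sqrt K)$. This gives the lower bound.

If $\rho\notin\mathcal L_B$, then $\delta_B(\rho)>0$ by compactness. Corollary 4.2 supplies $\lambda_0\ge1$ such that $G_K(\rho,\lambda)\ge\delta_B(\rho)/2$ for all $K$ and $\lambda\ge\lambda_0$. For $\lambda<\lambda_0$, Lemma 5.3 gives $G_K(\rho,\lambda)\ge\tau/(9\lambda_0)$. ∎

## C Proofs for Representable Comparison Policies

### C.1 Proof of Lemma 5.4

**A one-dimensional operator.** Let $h\ge0$ be a nonzero function on $\mathbb R$ with $\int(1+|x|)h<\infty$. Define $\Gamma h=e^v$, where $v$ minimizes
$$
\Phi_h(v)=\int(e^v-hv)
$$
over $L$-Lipschitz functions. We have
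$$
\Phi_h(v)\ge\frac2Le^{v(0)}-v(0)\int h-L\int|x|h,
$$
so $v(0)$ is bounded on sublevel sets. Arzelà–Ascoli, Fatou's lemma and dominated convergence give a minimizer. It is unique by strict convexity.

Adding constants to $v$ shows that $\int\Gamma h=\int h$ and $\Gamma(\alpha h)=\alpha\Gamma h$ for $\alpha>0$. Pointwise minimization shows that $\Gamma h=h$ when $\log h$ is $L$-Lipschitz.

The operator is monotone. Indeed, let $h\le h'$ have minimizers $v$ and $v'$. Then
$$
\Phi_h(v\wedge v')+\Phi_{h'}(v\vee v')-\Phi_h(v)-\Phi_{h'}(v')=\int(h-h')(v-v')_+\le0,
$$
and uniqueness forces $v\wedge v'=v$. For arbitrary $h$ and $h'$, it follows that
$$
\int(\Gamma h-\Gamma h')_+\le\int\{\Gamma(h\vee h')-\Gamma h'\}=\int(h-h')_+ .
$$
Thus $\Gamma$ is nonexpansive in $L^1$.

**Its displacement.** Let $h$ be the restriction of $p$ to a line in direction $i$. Put $h^*(x)=\sup_yh(y)e^{-L|x-y|}$, whose logarithm is $L$-Lipschitz. Integrating the derivative of $h(y)e^{-L|x-y|}$ on each side of $x$ gives
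$$
0\le h^*(x)-h(x)\le\int_x^\infty(S_i-L)_+\,h\,e^{-L(y-x)}\mathrm dy+\int_{-\infty}^x(-S_i-L)_+\,h\,e^{-L(x-y)}\mathrm dy .
$$
Hence $\|h^*-h\|_1\le L^{-1}\int(|S_i|-L)_+h$. On almost every line, $\int(1+|y|)|S_i|h<\infty$ by Cauchy–Schwarz, so $h^*$ is in the domain of $\Gamma$. Since $\Gamma h^*=h^*$,
$$
\|h-\Gamma h\|_1\le2\|h-h^*\|_1\le\frac2L\int(|S_i|-L)_+h .
$$

**All coordinates.** Let $\Gamma_i$ apply $\Gamma$ on lines in direction $i$, and put $g=\Gamma_d\cdots\Gamma_1p$. Continuity of $\Gamma$ in $L^1$ ensures measurability. Each $\Gamma_i$ preserves the marginal of the other coordinates, so the first moments needed at later steps remain finite.

By monotonicity and homogeneity, $\Gamma_i$ preserves each inequality $h(\cdot+xe_l)\le e^{L|x|}h$ with $l\ne i$. Thus $g$ satisfies these inequalities in every direction. Repeated use of the triangle inequality and nonexpansiveness gives $\|p-g\|_1\le\sum_i\|p-\Gamma_ip\|_1$. Dividing by two proves the lemma. ∎

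### C.2 Proof of Lemma 5.5

Write $e_j=S-S^j$, and fix $x$ with $S(x)>4$. Whenever $S(y)\ge3$, the bound $S'\ge-1$ gives
$$
p(y+1)\ge e^{5/2}p(y)\ge8p(y).
$$
Since $p$ is bounded, there is a first integer $N\ge1$ with $S(x+N)<3$. For $0\le j\le N$ we have $p(x+j)\ge8^jp(x)$.

The lower bound on $(S^j)'$ gives
$$
S(x+j-1)-S(x+j)\le2^{-j}+|e_j(x+j-1)|+|e_j(x+j)| .
$$
Sum over $j\le N$ and apply Cauchy–Schwarz with weights $2^{-j}$:
$$
(S(x)-4)^2\le\sum_{j=1}^N2^{j+1}\{e_j(x+j-1)^2+e_j(x+j)^2\}.
$$
Now multiply by $p(x)\le8^{1-j}\min\{p(x+j-1),p(x+j)\}$ and extend the sum to all $j$. For every $x$,
$$
(S(x)-4)_+^2\,p(x)\le16\sum_{j\ge1}4^{-j}\{(e_j^2p)(x+j-1)+(e_j^2p)(x+j)\}.
$$
Integrating and using $(S-5)_+\le(S-4)_+^2/4$ yields
$$
\int(S-5)_+p\le8\sum_{j\ge1}4^{-j}\int e_j^2p .
$$
Reflection in $x$ gives the same bound for $(-S-5)_+$. ∎

### C.3 Proof of Theorem 4.4

**Lower bound.** Let $\nu\in\mathcal L_B$, and let $p$ be the conditional density of $a_1$ given the other coordinates. By (2.5), $p(x+y)\ge p(x)e^{-B|y|-xy-y^2/2}$. Integrating in $y$ and pairing $y$ with $-y$ gives
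$$
1\ge2p(x)\int_0^\infty e^{-By-y^2/2}\,\mathrm dy\ge\frac{2p(x)}{B+1}.
$$
For the last step, note that $\int_0^\infty(B+y)e^{-By-y^2/2}\mathrm dy=1$. The mean of $y$ under the weight $e^{-By-y^2/2}$ decreases in $B$, and is therefore at most $\sqrt{2/\pi}<1$. Consequently,
$$
\nu(|z|\le w)\le(B+1)w .\tag{C.1}
$$

Let $h=1/T$. Along the Euler chain for (4.1), the values $Z_j$ of $z$ satisfy
$$
Z_0=0,\qquad Z_{j+1}=\mathrm{sign}(Z_j)(|Z_j|-h\beta)_++\sqrt{2h}\,\xi_{j+1},
$$
with independent standard Gaussian variables $\xi_j$. For $x,y\ge0$,
$$
\cosh\big((x-y)_+\big)\le e^{-y}\cosh x+\sinh y .
$$
For $x\ge y$ this follows from $\cosh(x-y)=e^{-y}\cosh x+e^{-x}\sinh y$. For $x<y$ the right side is at least $\cosh y\ge1$.

Put $\alpha=h\beta^2/4\le1/4$ and $m_j=\mathbb E\cosh(\beta Z_j/2)$. Then
$$
m_{j+1}\le e^\alpha\{e^{-2\alpha}m_j+\sinh2\alpha\}.
$$
The fixed point of this recursion is $(1+e^\alpha+e^{2\alpha}+e^{3\alpha})/2\in[1,4]$. Since $m_0=1$, we get $m_T\le4$. Markov's inequality gives
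$$
\rho_T(|z|>w)\le8e^{-\beta w/2}.\tag{C.2}
$$
Take $w=(2/\beta)\log(1/q)$. Using $B+1\le2B$ and $\beta\ge B_0\sqrt{d/2}$, we conclude that
$$
\delta_B(\rho_T)\ge1-8q-4\sqrt2\,q\log(1/q)\ge1-8q\log(e/q).
$$

**Upper bound: switching off the drift.** We may assume $q>50$. Let $\rho\in\mathcal R_{B_0}$ be generated by $u$. Put
$$
\Lambda=B_0^2d\ge d,\qquad\sigma=100/B^2<1/25 .
$$
Then $\|u\|^2\le\Lambda$ and $\sigma\Lambda=100/q^2$.

For $j\ge0$ with $2^{j+1}\sigma\le1$, replace $u$ by zero from time $1-2^{j+1}\sigma$ onward. For $t\in[1-\sigma,1]$, let $p_t^j$ be the resulting density of $Y_t$, and let $S^j_t=\nabla\log p^j_t$. For larger $j$, put $S^j_t=0$.

Each $p^j_t$ is a convolution with a Gaussian of variance at least $2^j\sigma$. Hence, for all $j$,
$$
\partial_iS^j_{t,i}\ge-\frac1{2^j\sigma},\qquad\int\|S^0_t\|^2p_t^0\le\frac d\sigma .\tag{C.3}
$$

Let $I_j(t)=\int\|S_t^0-S_t^j\|^2p^0_t$. When $2^{j+1}\sigma\le1$, both densities follow the heat flow on $[1-\sigma,1]$. The relative de Bruijn identity (Verdú, 2010) states that $\frac{\mathrm d}{\mathrm dt}\mathrm{KL}(p_t^0\|p_t^j)=-\frac12I_j(t)$. Together with (2.3), it gives
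$$
\frac1\sigma\int_{1-\sigma}^1I_j(t)\,\mathrm dt\le\frac2\sigma\,\mathrm{KL}(p^0_{1-\sigma}\|p^j_{1-\sigma})\le2^{j+1}\Lambda .
$$
For larger $j$, (C.3) gives $I_j\le d/\sigma\le2^{j+1}\Lambda$ directly. We can therefore fix $t\in(1-\sigma,1)$ with
$$
\sum_{j\ge1}4^{-j}I_j(t)\le2\Lambda .
$$

**Upper bound: repair.** Apply Lemma 5.5 on each coordinate line, with lengths measured in units of $\sqrt\sigma$. Its hypotheses hold by (C.3). Integrating over lines and summing over coordinates gives
$$
\sum_{i=1}^d\int\big(\sqrt\sigma\,|S^0_{t,i}|-5\big)_+\,p_t^0\le32\sigma\Lambda .
$$
Lemma 5.4 with $L=5/\sqrt\sigma=B/2$ now supplies a density $g$ with
$$
\mathrm{TV}(p^0_t,g)\le\frac{32\sigma\Lambda}5=\frac{640}{q^2}.
$$

Let $\tilde g=g*\varphi_{1-t}$. Then $|\partial_i\log\tilde g|\le B/2$ and $\mathrm{TV}(p^0_1,\tilde g)\le640/q^2$. By (2.3), $\mathrm{KL}(\rho\|p_1^0)\le\sigma\Lambda$. Hence
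$$
\mathrm{TV}(\rho,\tilde g)\le\frac{\sqrt{50}}q+\frac{640}{q^2}\le\frac{20}q .
$$

**Upper bound: Gaussian tails.** Define
$$
\nu(\mathrm da)\propto\tilde g(a)\exp\Big\{-\frac12\sum_i(|a_i|-B/2)_+^2\Big\}\,\mathrm da .
$$
Then $\partial_i\log f_\nu=\partial_i\log\tilde g+\mathrm{clip}_{[-B/2,B/2]}(a_i)$, so $\nu\in\mathcal L_B$.

The exponential factor is at most one, and equals one on $\{\|a\|_\infty\le B/2\}$. Also, $\rho(\|a\|)\le\sqrt d+\sqrt\Lambda\le2\sqrt\Lambda$. Markov's inequality therefore gives
$$
\mathrm{TV}(\tilde g,\nu)\le\tilde g(\|a\|_\infty>B/2)\le\frac{20}q+\frac4q .
$$
Thus $\delta_B(\rho)\le44/q$. ∎

### C.4 Proof of Corollary 4.3

By Theorem 4.4 with $B_0=1$, there are a dimension $d_0$ and an Euler policy $\rho_0$ with $\delta_B(\rho_0)\ge1-\varepsilon/2$. Corollary 4.2 gives a reward $r_0$ and a number $\lambda_0$ such that every iterate of exact SFAC has gap at least $1-\varepsilon$ when $\lambda\ge\lambda_0$.

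Choose $m$ so that $\psi(\lambda)\ge1-\varepsilon/2$ for all $\lambda<\lambda_0/m$. Set $d=md_0$ and $\rho=\rho_0^{\otimes m}$.

If $\lambda\ge\lambda_0/m$, use the reward $r(a)=m^{-1}\sum_{l=1}^mr_0(a^{(l)})$, where $a^{(l)}$ is the $l$th block of coordinates. Tilting, the drift (2.4) and clipping all respect products over blocks. Each block therefore runs exact SFAC with reward $r_0$ and temperature $m\lambda\ge\lambda_0$. The gap is at least $1-\varepsilon$.

If $\lambda<\lambda_0/m$, use Lemma 5.3 and $\mathrm{TV}(\rho,\gamma_d)\ge\delta_B(\rho_0)$. They give $G_K(\rho,\lambda)\ge(1-\varepsilon/2)^2\ge1-\varepsilon$. ∎

### C.5 Proof of Proposition 4.1

Let $u$ generate $\rho$, and put $D_k=\mathrm{KL}(\mathbb Q^u\|\mathbb Q_k)$. Then $D_0\le B^2d/2$. By (2.3), (2.1) with $w=u_t$, and Hoeffding's lemma,
$$
D_{k+1}\le\mathrm{KL}(\mathbb Q^u\|\mathbb Q^{\bar u_{k+1}})
=D_k-\frac{\rho(r)}\lambda+\log\pi_k(e^{r/\lambda})
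\le D_k-\frac{\rho(r)-\pi_k(r)}\lambda+\frac1{8\lambda^2}.
$$
Summing bounds the average gap by $\lambda B^2d/(2K)+1/(8\lambda)$. Substituting the stated $\lambda$ completes the proof. ∎
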